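\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\st}{\operatorname{s.t.}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\Sg}{\mathfrak S}
\newcommand{\Inj}{\operatorname{Inj}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Color symmetry at every level of the SDP hierarchy\\ for the maximum $k$-colorable subgraph problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum $k$-colorable subgraph (M$k$CS) problem asks how many vertices of a graph can be covered by $k$ stable sets. Kuryatnikova, Sotirov and Vera reduced its vector lifting semidefinite relaxation to a strictly feasible program whose size does not depend on $k$. We extend their theorem from the first level to every level $t$ of the moment hierarchy. All entries of the reduced program are given in closed form, and in general none of its semidefinite constraints is redundant.

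We also bound the loss from removing the colors altogether. At every level, a relaxation with one semidefinite constraint approximates the full bound within the factor $1-(1-1/k)^k$, which is the best constant valid for all levels. For every graph on $n$ vertices, the lower bounds on the chromatic number given by the two relaxations differ by a factor $O(t\log n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a graph $G$ on $n$ vertices and an integer $k$, the maximum $k$-colorable subgraph (M$k$CS) problem asks for the largest number $\alpha_k(G)$ of vertices that can be properly colored with $k$ colors. The case $k=1$ is the stable set problem, and the chromatic number is the least $k$ with $\alpha_k(G)=n$.

Narasimhan and Manber~\cite{NM} bounded $\alpha_k(G)$ by the generalized $\vartheta$-number. Kuryatnikova, Sotirov and Vera~\cite{KSV} derived semidefinite programming (SDP) bounds $\theta^1_k(G)\le\theta^2_k(G)\le\theta^3_k(G)$, the first two by vector lifting and the third by matrix lifting. Their main theorem \cite[Theorem~3]{KSV} expresses $\theta^1_k(G)$, for any number of colors, by a strictly feasible program with two SDP constraints of orders $n+1$ and $n$. Later work also uses matrices of this order. Sinjorgo and Sotirov~\cite{SS} treat highly symmetric graphs, and Barkel and Sotirov~\cite{BS} add cutting planes to $\theta^3_k(G)$. Carli Silva et al.~\cite{CCOT} study related convex corners. Coutinho and Higino~\cite{CH} prove the conjecture from \cite{KSV} that $\theta_k^3(G)$ never exceeds the generalized $\vartheta'$-number.

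Bounds that converge to $\alpha_k(G)$ are obtained from the hierarchies of Lasserre~\cite{Las} and Sherali and Adams~\cite{SA}. For a fixed level $t$, the moment matrix has order $\Theta((nk)^t)$ when $k\ge t$. Such a matrix can be block-diagonalized by the method of Gatermann and Parrilo~\cite{GaP}, and for symmetric groups the block orders are known to stabilize, see \cite{RTAL,RSST}. Closest to our reduction is the work of Gribling and Polak~\cite{GrP} on mutually unbiased bases. They decompose the action of the symmetric group on $[k]^t$ by means of set partitions, and observe that the size of the result is independent of $k$ for $k\ge 2t$. The same structure underlies the partition algebra~\cite{HR}. Thus the stabilization itself is predicted by existing theory.

For the chromatic number, Gvozdenovi\'c and Laurent~\cite{GL} introduce two hierarchies. One uses $k$ colors, the other uses a single stable set, and they show that the former dominates the latter. Kothari and Manohar~\cite[Theorem~2]{KM} prove a partial converse. They start from a stable set solution of degree $d$ with vertex values at least $1/k_0$ and smallest nontrivial moment eigenvalue at least $\lambda$, and obtain a coloring solution of degree $1+d/2$ with $O(k_0d\log(n^d/\lambda))$ colors. In their solution a vertex may carry several colors, and they leave the model with exactly one color per vertex as an open problem. Potechin and Xu~\cite{PX} later addressed that model for the random graph $G(n,1/2)$.

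\medskip
\noindent\textbf{Outline and main results}
\medskip

We consider bounds $\theta_{k,t}(G)$ that decrease with the level $t$ from $\theta_{k,1}(G)=\theta_k^1(G)$ to $\alpha_k(G)$. Theorem~\ref{thm:main} extends the main theorem of \cite{KSV} to all $t$. The reduced program is strictly feasible and has at most one SDP constraint for each integer partition of size at most $t$. Its entries are given by a single formula. For $k\ge2t$, the number of colors appears only in coefficients $1/((k-j)\cdots(k-j-d+1))$. We also prove that removing any one SDP constraint can enlarge the feasible set.

Next, we compare $\theta_{k,t}(G)$ with the level $t$ analogue $\mu_{k,t}(G)$ of the matrix lifting bound, which has one SDP constraint. Theorem~\ref{thm:ratio} states that
\[
\big(1-(1-1/k)^k\big)\,\mu_{k,t}(G)\le\theta_{k,t}(G)\le\mu_{k,t}(G),
\]
and that no larger constant is valid for all $t$.

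Finally, we use the decomposition behind the symmetry reduction to turn almost complete colorings into complete ones. Theorem~\ref{thm:gap} shows that $\theta_{k,t}(G)\ge n-n^{-28t}$ implies $\theta_{k+3t,t}(G)=n$. It follows that the two hierarchies of \cite{GL} are within a factor $35\,t\ln n$ of each other on every graph, see Theorem~\ref{thm:chi}. This strengthens the general theorem of \cite{KM} in four ways. Every vertex receives exactly one color, the level is preserved, no eigenvalue assumption is needed, and the number of colors is linear rather than quadratic in the level.

Section~\ref{sec:form} defines the hierarchy, and Section~\ref{sec:vec} contains its symmetry reduction. Matrix lifting is the subject of Section~\ref{sec:mat}, and the chromatic number that of Section~\ref{sec:chi}. Section~\ref{sec:concl} lists open questions.

\medskip
\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$ and $(k)_m=k(k-1)\cdots(k-m+1)$, with $(k)_0=1$. The set of injections from $D$ to $A$ is $\Inj(D,A)$. The symbol $\E$ denotes a uniform average. For real functions on $\Inj(D,A)$ we put $\ip{h}{h'}=\E\,hh'$ and $\|h\|^2=\ip hh$. The symmetric group on $[j]$ is $\Sg_j$. For an integer partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $j=|\lambda|$, we denote by $S^\lambda$ the corresponding irreducible real $\Sg_j$-module. We fix orthogonal matrices $U_\lambda(\tau)$, $\tau\in\Sg_j$, that realize it. The empty partition has $\lambda_1=0$ and $U_\emptyset=1$.

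\section{Problem formulation}\label{sec:form}

Throughout, $G=(V,E)$ is a simple graph with $V=[n]$, $n\ge2$, and $k,t$ are positive integers. A partial $k$-coloring is a map $c:V\to\{0,1,\dots,k\}$ such that $c^{-1}(r)$ is stable for each $r\in[k]$. The value $0$ means ``uncolored''. Let $\Omega_k$ be the set of these maps, $\supp c$ the set of colored vertices, and $|c|=|\supp c|$. We write $b\le c$ if $c$ agrees with $b$ on $\supp b$.

On $\Omega_k$, let $x_{ir}$ be the indicator that vertex $i$ has color $r$, and put
\[
u_i=1-\sum_{r\in[k]}x_{ir},\qquad x^c=\prod_{i\in\supp c}x_{i,c(i)},\qquad e_{S,c}=x^c\prod_{i\in S\setminus\supp c}u_i\quad(\supp c\subseteq S).
\]
Since $x^c(\omega)=1$ exactly when $c\le\omega$, the functions $x^c$ form a basis of $\R^{\Omega_k}$. Let $\PP^k_d$ be the span of those with $|c|\le d$. We say that $f$ \emph{depends on} $S$ if $f(\omega)$ is determined by $\omega|_S$. The space of such functions has the two bases $\{x^c\}$ and $\{e_{S,c}\}$, where $\supp c\subseteq S$.

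Let $\F_{k,t}$ be the set of linear maps $L:\PP^k_{2t}\to\R$ such that
\begin{align}
&L(1)=1,\qquad L(f^2)\ge0\quad\text{for all } f\in\PP^k_t, \label{psd}\\
&L(e_{S,c})\ge0\quad\text{for all } S,c \text{ with } \supp c\subseteq S,\ |S|\le2t. \label{loc}
\end{align}
The vector lifting relaxation of level $t$ is
\begin{equation}\label{vec}
\theta_{k,t}(G)=\max\Big\{\sum_{i\in V}L(1-u_i):\ L\in\F_{k,t}\Big\}.
\end{equation}
Constraint \eqref{psd} alone gives the Lasserre relaxation of the stable set problem on the Cartesian product $K_k\Box G$, and \eqref{loc} adds the Sherali--Adams inequalities. For $t=1$, problem \eqref{vec} is the relaxation that defines $\theta_k^1(G)$ in \cite{KSV}, with matrix entries $L(x_{ir}x_{jl})$. For $t\ge n$, constraint \eqref{psd} makes $L$ the expectation of a distribution on $\Omega_k$, so that $\theta_{k,t}(G)=\alpha_k(G)$.

By \eqref{psd} we have the Cauchy--Schwarz inequality $L(fg)^2\le L(f^2)L(g^2)$ on $\PP_t^k$. Also, $0\le L(f)\le1$ for every $\{0,1\}$-valued $f\in\PP^k_t$. Hence the convex set $\F_{k,t}$ is compact, and $\theta_{k,t}(G)\le n$.

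Call $\Phi:\Omega_k\to\Omega_{k'}$ \emph{vertexwise} if $\Phi(\omega)(i)$ is determined by $i$ and $\omega(i)$. If $f$ depends on $S$, then so does $f\circ\Phi$. Therefore the image $f\mapsto L(f\circ\Phi)$ of any $L\in\F_{k,t}$ belongs to $\F_{k',t}$.

\begin{remark}\label{rem:las}
All results below remain true, with the same proofs, if \eqref{loc} and its reduced form \eqref{red:lin} are omitted throughout.
\end{remark}

\section{Vector lifting SDP relaxations}\label{sec:vec}

In this section we reduce \eqref{vec} to a program whose variables are indexed by partitions of small vertex sets. We first collect three facts about functions of distinct colors.

\subsection{Harmonic functions of the colors}\label{sec:harm}

Let $|D|\le k$. A function on $\Inj(D,[k])$ is \emph{harmonic} if, for every $s\in D$, it sums to zero over the extensions of each injection defined on $D\setminus\{s\}$. Equivalently, it is orthogonal to all functions of fewer than $|D|$ coordinates. Let $\HH_j$ be the space of harmonic functions for $D=[j]$. The group $\Sg_k$ acts on $\HH_j$ by permuting the colors, and $\Sg_j$ acts by $(\tau h)(\xi)=h(\xi\circ\tau)$.

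For $a\in\Inj([j],D)$ and $b\in\Inj([j'],D)$, let $d(a,b)$ be the number of $s$ with $b(s)\notin a([j])$, and let
\[
\Gamma(a,b)=\{\tau\in\Inj([j'],[j]):\ a(\tau(s))=b(s)\text{ whenever } b(s)\in a([j])\}.
\]

\begin{lemma}\label{lem:ip}
Let $h\in\HH_j$, $h'\in\HH_{j'}$, $d=d(a,b)$, and let $\varphi$ be uniform in $\Inj(D,[k])$. Then $\E\,h(\varphi\circ a)h'(\varphi\circ b)$ vanishes if $j\neq j'$. If $j=j'$, it equals
\[
\frac{(-1)^d}{(k-j)_d}\sum_{\tau\in\Gamma(a,b)}\ip{h}{\tau h'}.
\]
\end{lemma}
\begin{proof}
We may assume $j\le j'$. Fix $\xi=\varphi\circ a$, and put $C=\xi([j])$ and $T=\{s:b(s)\notin a([j])\}$. Then $\varphi\circ b$ is fixed outside $T$, and on $T$ it is a uniform injection into $[k]\setminus C$. The conditional average of $h'(\varphi\circ b)$ is therefore
\[
\frac1{(k-j)_d}\sum_{\zeta}h'(\zeta)\prod_{s\in T}\big(1-\mathbf 1[\zeta(s)\in C]\big),
\]
where $\zeta\in\Inj([j'],[k])$ takes the fixed values outside $T$. Expand the product. A term that lacks the indicator of some $s\in T$ vanishes after summation over $\zeta(s)$, because $h'$ is harmonic. The remaining term has sign $(-1)^d$ and selects the maps $\zeta$ with image in $C$. These are the maps $\xi\circ\tau$ with $\tau\in\Gamma(a,b)$, and there are none if $j<j'$. Now multiply by $h(\xi)$ and average over $\xi$.
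\end{proof}

The proof of the next lemma uses alternating sums of the kind familiar from null designs~\cite{GJ}.

\begin{lemma}\label{lem:dec}
Let $|D|\le k$.
\begin{itemize}
\item[(i)] Every function on $\Inj(D,[k])$ can be written as $H(\varphi)=\sum_{S\subseteq D}h_S(\varphi|_S)$, with $h_S$ harmonic on $\Inj(S,[k])$.
\item[(ii)] If $k\ge2|D|$, then every such sum satisfies $\|h_S\|^2\le2^{|S|}\|H\|^2$ for all $S\subseteq D$.
\end{itemize}
\end{lemma}
\begin{proof}
Every function is a harmonic function plus a sum of functions of fewer coordinates. Thus (i) follows by induction on $|D|$.

For (ii), let $j=|S|$, and let $H_j$ be the sum of the terms of $H$ indexed by sets of size $j$. By Lemma~\ref{lem:ip}, $\|H_j\|\le\|H\|$. Let $D'$ consist of $D$ and a new copy $s'$ of each $s\in S$, so that $|D'|\le k$. For $T\subseteq S$, let $a_T:D\to D'$ send each $s\in T$ to $s'$ and fix all other elements. For $\varphi\in\Inj(D',[k])$ put
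\[
\Delta(\varphi)=\sum_{T\subseteq S}(-1)^{|T|}H_j(\varphi\circ a_T)=\sum_{T\subseteq S}(-1)^{|T|}h_S(\varphi\circ a_T|_S).
\]
The second equality holds because any other set of size $j$ misses an element of $S$, so its terms cancel in pairs. The first expression gives $\|\Delta\|\le2^j\|H_j\|$.

For the pair $a_T|_S$, $a_{T'}|_S$ we have $d=|T\triangle T'|$, and $\Gamma$ is the group $\Gamma_{T,T'}$ of permutations of $S$ supported on $T\triangle T'$. As $(-1)^d=(-1)^{|T|+|T'|}$, Lemma~\ref{lem:ip} gives
\[
\|\Delta\|^2=\sum_{T,T'\subseteq S}\frac1{(k-j)_{|T\triangle T'|}}\sum_{\tau\in\Gamma_{T,T'}}\ip{h_S}{\tau h_S}.
\]
Each inner sum is non-negative, since averaging over a group is an orthogonal projection. The terms with $T=T'$ contribute $2^j\|h_S\|^2$. Hence $2^j\|h_S\|^2\le4^j\|H\|^2$.
\end{proof}

The last fact is standard, and we include its short derivation.

\begin{lemma}\label{lem:rep}
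For $0\le j\le k$, the $\Sg_k\times\Sg_j$-module $\HH_j$ is the direct sum of the modules $S^{(k-j,\lambda)}\otimes S^\lambda$ with $|\lambda|=j$ and $\lambda_1\le k-j$.
\end{lemma}
\begin{proof}
Let $j\ge1$, the case $j=0$ being trivial. By Pieri's rule, see e.g.\ \cite{Ful}, the space of functions on $\Inj([j],[k])$ is the direct sum of the modules $S^\nu\otimes S^\lambda$ with $|\nu|=k$, $|\lambda|=j$ and $\nu_1\ge\lambda_1\ge\nu_2\ge\lambda_2\ge\cdots$. In particular, $S^\nu$ occurs if and only if $\nu_1\ge k-j$, and $\nu_1=k-j$ forces $\nu=(k-j,\lambda)$. The summands with $\nu_1=k-j$ do not occur among functions of $j-1$ coordinates, so they are harmonic.

If $\nu_1>k-j$, then $S^\nu$ occurs among the functions on $\Inj([j-1],[k])$. By Frobenius reciprocity, it contains a nonzero vector fixed by the pointwise stabilizer of the colors $1,\dots,j-1$. A function of $\xi\in\Inj([j],[k])$ that is fixed by this group is a polynomial in the indicators $\mathbf 1[\xi(s)=r]$ with $r<j$. Since $\xi$ is injective, every nonzero monomial involves fewer than $j$ coordinates. Such a function is orthogonal to $\HH_j$, so $S^\nu$ does not occur in $\HH_j$.
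\end{proof}

\subsection{Symmetry reduction on colors}\label{sec:red}

Let $\Pi_d$ be the set of all partitions $\pi$ of a set $V(\pi)\subseteq V$, $|V(\pi)|\le d$, into at most $k$ nonempty stable sets, called classes. The number of classes is $|\pi|$, and the empty partition is included. We write $\pi\le\rho$ if $V(\pi)\subseteq V(\rho)$ and the restriction of $\rho$ to $V(\pi)$ is $\pi$. For $\pi,\sigma\in\Pi_t$ let
\[
\Pi(\pi,\sigma)=\{\rho\in\Pi_{2t}:\ \pi\le\rho,\ \sigma\le\rho,\ V(\rho)=V(\pi)\cup V(\sigma)\}.
\]
A \emph{$j$-marking} of $\pi$ is a list $a(1),\dots,a(j)$ of distinct classes of $\pi$, in increasing order of their least vertices. For $\rho\ge\pi$, let $a_\rho(s)$ be the class of $\rho$ that contains $a(s)$. Then $a_\rho\in\Inj([j],\rho)$.

Let $\Lambda$ be the set of integer partitions $\lambda$ with $|\lambda|\le t$ and $\lambda_1+|\lambda|\le k$. For $\lambda\in\Lambda$, $j=|\lambda|$ and $p\in\R^{\Pi_{2t}}$, we define a block matrix $B_\lambda(p)$. Its block rows and columns are indexed by the pairs $(\pi,a)$, where $\pi\in\Pi_t$ and $a$ is a $j$-marking of $\pi$, and
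\begin{equation}\label{block}
B_\lambda(p)_{(\pi,a),(\sigma,b)}=\sum_{\rho\in\Pi(\pi,\sigma)}\frac{(-1)^{d(a_\rho,b_\rho)}}{(k-j)_{d(a_\rho,b_\rho)}}\;p_\rho\sum_{\tau\in\Gamma(a_\rho,b_\rho)}U_\lambda(\tau).
\end{equation}
The denominators are positive because $j+d(a_\rho,b_\rho)\le|\rho|\le k$. The order of $B_\lambda(p)$ is $\dim S^\lambda\cdot\sum_{\pi\in\Pi_t}\binom{|\pi|}{j}$. In subscripts we separate classes by bars, as in $p_i$, $p_{ij}$ and $p_{i|j}$.

We can now state the extension of \cite[Theorem~3]{KSV}.

\begin{theorem}\label{thm:main}
For all $G$, $k$ and $t$, relaxation \eqref{vec} is equivalent to
\begin{subequations}\label{red}
\begin{align}
\theta_{k,t}(G)=\max_{p\in\R^{\Pi_{2t}}}\quad&\sum_{i\in V}p_i\nonumber\\
\st\quad&p_\emptyset=1,\nonumber\\
&\sum_{\rho\ge\pi,\ V(\rho)\subseteq S}(-1)^{|V(\rho)\setminus V(\pi)|}p_\rho\ge0,\quad \pi\in\Pi_{2t},\ V(\pi)\subseteq S,\ |S|\le2t,\label{red:lin}\\
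&B_\lambda(p)\succeq0,\quad\lambda\in\Lambda.\label{red:psd}
\end{align}
\end{subequations}
For $k\ge2t$, the variables, the linear constraints and the number and orders of the SDP constraints are independent of $k$, and \eqref{red} is strictly feasible. For $k<2t$ the program is no larger, and it is strictly feasible after redundant rows and columns are deleted from the matrices $B_\lambda$.
\end{theorem}
\begin{proof}
A permutation of the colors is a vertexwise map that preserves the objective. By averaging, we may restrict \eqref{vec} to $\Sg_k$-invariant $L$. A partial coloring is the same as a partition $\rho$ into color classes together with a labeling $\varphi\in\Inj(\rho,[k])$. Write $x^{\rho,\varphi}$ for the corresponding basis function, and $z_\rho=\sum_\varphi x^{\rho,\varphi}$. Invariant linear maps $L$ correspond bijectively to vectors $p$ by
\[
p_\rho=L(z_\rho),\qquad L(x^{\rho,\varphi})=p_\rho/(k)_{|\rho|}.
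\]
The objective becomes $\sum_ip_i$, and $L(1)=p_\emptyset$. If $c$ has color classes $\pi$, then
\[
(k)_{|\pi|}\,L(e_{S,c})=L\Big(z_\pi\prod_{i\in S\setminus V(\pi)}(1-z_i)\Big).
\]
Expanding the product gives the left-hand side of \eqref{red:lin}. So \eqref{loc} is equivalent to \eqref{red:lin}.

We turn to the SDP constraint. For $\pi\in\Pi_t$, a $j$-marking $a$ of $\pi$, and $h\in\HH_j$, put
\[
v_{\pi,a}(h)=\sum_{\varphi\in\Inj(\pi,[k])}h(\varphi\circ a)\,x^{\pi,\varphi}.
\]
The product $x^{\pi,\varphi}x^{\sigma,\varphi'}$ is nonzero exactly when the two factors combine to a partial coloring with support $V(\pi)\cup V(\sigma)$. Grouping these colorings by their classes, we get
\begin{equation}\label{gram}
L\big(v_{\pi,a}(h)\,v_{\sigma,b}(h')\big)=\sum_{\rho\in\Pi(\pi,\sigma)}p_\rho\ \E_{\varphi\in\Inj(\rho,[k])}\,h(\varphi\circ a_\rho)\,h'(\varphi\circ b_\rho).
\end{equation}
Split each $\HH_j$, $j\le\min\{k,t\}$, into pairwise orthogonal irreducible $\Sg_j$-modules. By Lemma~\ref{lem:rep}, the types that occur are exactly the $\lambda\in\Lambda$. In a summand of type $\lambda$, choose an orthonormal basis $(h_s)$ with $\ip{h_s}{\tau h_{s'}}=U_\lambda(\tau)_{ss'}$.

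Let $\mathcal V$ be the family of all $v_{\pi,a}(h)$ with $h$ in one of these bases. It spans $\PP^k_t$, by Lemma~\ref{lem:dec}(i) with $D=\pi$. By Lemma~\ref{lem:ip}, the value \eqref{gram} is zero if $h$ and $h'$ lie in different summands. If $h=h_s$ and $h'=h_{s'}$ lie in the same summand of type $\lambda$, it is the $(s,s')$ entry of \eqref{block}. Hence the matrix $(L(vv'))_{v,v'\in\mathcal V}$ is block-diagonal, its blocks are copies of the matrices $B_\lambda(p)$, and each $\lambda\in\Lambda$ is represented. So $L$ is non-negative on squares if and only if \eqref{red:psd} holds.

The sets $\Pi_t$, $\Pi_{2t}$ and $\Lambda$ increase with $k$ and are constant for $k\ge2t$. This proves the claims on the size.

For strict feasibility, let $L_0$ be the uniform average over $\Omega_k$. It is invariant, satisfies \eqref{loc} strictly, and has $L_0(f^2)>0$ for $f\ne0$. If $k\ge2t$, then $\mathcal V$ is linearly independent by Lemma~\ref{lem:dec}(ii), so all $B_\lambda$ are positive definite at $L_0$. For any $k$, the matrix $B_\lambda(p)$ has the form $(L(vv'))$ for a family of functions that does not depend on $p$. Keeping only a maximal linearly independent subfamily gives an equivalent constraint, which is strict at $L_0$.
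\end{proof}

\begin{remark}
Let $t=1$ and $k\ge2$. Put $Z_{ii}=p_i$, $Z_{ij}=p_{ij}$ (zero on edges), $X_{ii}=0$ and $X_{ij}=p_{i|j}/(k-1)$. Then
\[
B_\emptyset=\begin{bmatrix}1&{\rm diag}(Z)^\top\\ {\rm diag}(Z)&Z+(k-1)X\end{bmatrix},\qquad B_{(1)}=Z-X,
\]
and \eqref{red} is the program of \cite[Theorem~3]{KSV}.
\end{remark}

\begin{remark}
Let $t=2$, $k\ge4$ and $q=\binom n2$. The moment matrix in \eqref{psd} has order $1+kn+k^2q-k|E|$. It is replaced by four matrices, of orders $1+n+2q-|E|$, $n+3q-|E|$, $q$ and $q$. For instance, the entries of $B_{(2)}$ (upper signs) and $B_{(1,1)}$ (lower signs) in row $1|2$ and column $3|4$ are
\[
p_{13|24}\pm p_{14|23}-\frac{p_{13|2|4}+p_{24|1|3}\pm p_{14|2|3}\pm p_{23|1|4}}{k-2}+\frac{(1\pm1)\,p_{1|2|3|4}}{(k-2)(k-3)}.
\]
\end{remark}

We close the section by showing that each SDP constraint is needed to describe the feasible set.

\begin{proposition}\label{prop:irr}
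Fix $k$, $t$ and $\lambda\in\Lambda$. If $G$ has no edges and $n$ is large enough, then some $p$ satisfies all constraints of \eqref{red} except $B_\lambda(p)\succeq0$, which it violates.
\end{proposition}
\begin{proof}
Here $\Omega_k=\{0,\dots,k\}^V$, which we equip with the uniform measure. Let $W$ be the space of functions on $\{0,\dots,k\}$ with mean zero. Each $f\in\PP_t^k$ is an orthogonal sum of components $f_T\in W^{\otimes T}$ with $|T|\le t$. As an $\Sg_k$-module, $W^{\otimes t}$ is isomorphic to the space of functions on $[k]^t$. It therefore contains a copy of $\HH_{|\lambda|}$, and hence of $S^{(k-|\lambda|,\lambda)}$. Let $(w_s)$ be an orthonormal basis of the latter copy.

Choose disjoint $t$-sets $S_1,\dots,S_m\subseteq V$, and let $w^l_s$ be the function $w_s$ in the coordinates $S_l$. The functions $K_{ll'}=\sum_sw_s^lw_s^{l'}$, $l<l'$, are $\Sg_k$-invariant. Their maximum absolute value $\kappa$ does not depend on $l$, $l'$ or $m$. Define
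\[
L(f)=\E f-\frac1\kappa\sum_{l<l'}\E\,fK_{ll'}.
\]
If $f$ depends on $S$, then $\E\,fK_{ll'}=0$ unless $S\supseteq S_l\cup S_{l'}$. For $|S|\le2t$ this leaves at most one pair $l<l'$. Hence $L(1)=1$ and \eqref{loc} holds.

For $f\in\PP^k_t$, the value $\E\,f^2K_{ll'}$ is the sum of $\E\,f_Tf_{T'}K_{ll'}$ over the ordered splittings of $S_l\cup S_{l'}$ into two $t$-sets $T,T'$. Suppose that $f$ is orthogonal to all $w_s^l$. Then the splittings into $S_l$ and $S_{l'}$ contribute zero. In any other splitting, $T$ determines $l$, $l'$ and $T'$. Summed over all pairs $l<l'$, these splittings thus contribute at most $\kappa\sum_T\E f_T^2=\kappa\,\E f^2$. Hence $L(f^2)\ge0$.

The maps $v_{\pi,a}$ commute with $\Sg_k$. By Lemma~\ref{lem:rep}, the functions that define $B_{\lambda'}$ for $\lambda'\ne\lambda$ lie in a different isotypic component than the $w_s^l$, and so are orthogonal to them. Therefore $B_{\lambda'}\succeq0$. On the other hand, $f=\sum_lw_1^l$ has $L(f^2)=m-m(m-1)/\kappa$, which is negative for $m>\kappa+1$. So $B_\lambda$ is not positive semidefinite.
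\end{proof}

\section{Matrix lifting SDP relaxations}\label{sec:mat}

In this section we keep only the moments of a single color class and bound the resulting loss. For $k=1$ write $x_i=x_{i1}$, and define
\begin{equation}\label{mat}
\mu_{k,t}(G)=\max\Big\{k\sum_{i\in V}\ell(x_i):\ \ell\in\F_{1,t},\ \ k\,\ell(x_i)\le1\text{ for } i\in V\Big\}.
\end{equation}
This program has one SDP constraint, indexed by the stable sets of size at most $t$. For $t=1$, put $Z_{ij}=k\,\ell(x_ix_j)$. Then \eqref{mat} is the matrix lifting relaxation $\theta^3_k(G)$ of \cite{KSV} with the additional inequalities $Z_{ij}\le Z_{ii}$ and $Z_{ii}+Z_{jj}\le k+Z_{ij}$.

To pass from one color to $k$ colors we take a tensor power, as Kothari and Manohar~\cite{KM} do. We then let each vertex keep the first color it is offered, as in randomized rounding. This rule has total degree $k$, but it has degree one in each tensor factor and therefore preserves the level.

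\begin{lemma}\label{lem:tensor}
For every $\ell\in\F_{1,t}$ there is an $L\in\F_{k,t}$ with $L(u_i)=(1-\ell(x_i))^k$ for all $i\in V$.
\end{lemma}
\begin{proof}
Let $\Phi:(\Omega_1)^k\to\Omega_k$ give vertex $i$ the least color $r$ with $\omega_r(i)=1$, and leave it uncolored if there is none. If $f$ depends on $S$, then $f\circ\Phi$ is determined by $\omega_1|_S,\dots,\omega_k|_S$. It is thus a linear combination of the products $e_{S,c_1}\otimes\dots\otimes e_{S,c_k}$, with non-negative coefficients if $f\ge0$. Hence $f\circ\Phi\in(\PP^1_d)^{\otimes k}$ for $f\in\PP_d^k$, and $L(f)=\ell^{\otimes k}(f\circ\Phi)$ is well defined on $\PP_{2t}^k$. It satisfies $L(1)=1$ and \eqref{loc}.

The form $(g,g')\mapsto\ell^{\otimes k}(gg')$ on $(\PP^1_t)^{\otimes k}$ is a tensor power of a positive semidefinite form, so $L$ satisfies \eqref{psd}. Finally, $u_i\circ\Phi=(1-x_i)^{\otimes k}$.
\end{proof}

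\begin{theorem}\label{thm:ratio}
For all $G$, $k$ and $t$,
\[
\big(1-(1-1/k)^k\big)\,\mu_{k,t}(G)\le\theta_{k,t}(G)\le\mu_{k,t}(G).
\]
For each $k$, the constant on the left is the largest one that is valid for all $G$ and $t$.
\end{theorem}
\begin{proof}
Let $L$ be optimal for \eqref{vec} and invariant. Its image $\ell$ under the vertexwise map that erases the colors $2,\dots,k$ satisfies $k\,\ell(x_i)=L(1-u_i)\le1$. This gives the upper bound.

Let $\ell$ be optimal for \eqref{mat}, and put $y_i=k\,\ell(x_i)\in[0,1]$. By Lemma~\ref{lem:tensor} and concavity,
\[
\theta_{k,t}(G)\ge\sum_i\big(1-(1-y_i/k)^k\big)\ge\big(1-(1-1/k)^k\big)\sum_iy_i.
\]

For the last claim let $k\ge2$, fix $0<q<1/k$, and let $G$ be the Kneser graph $K(v,d)$ with $d=\lfloor qv\rfloor$. The $d$-sets that contain a uniformly random point form a stable set, so $\mu_{k,t}(G)\ge knd/v$ for all $t$. Ellis and Lifshitz~\cite{EL} prove that, for fixed $k\ge 2$ and $d\le(1/2-o(1))v$, a union of $k$ intersecting families of $d$-subsets of $[v]$ has at most $\binom vd-\binom{v-k}d$ members. Thus
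\[
\theta_{k,n}(G)=\alpha_k(G)\le\big(1-(1-q)^k+o(1)\big)n\qquad\text{as } v\to\infty.
\]
At level $t=n$ the ratio of the two bounds is at most $(1-(1-q)^k)/(kq)+o(1)$. Now let $q\to1/k$.
\end{proof}

\section{Lower bounds on the chromatic number}\label{sec:chi}

In this section we compare the lower bounds on the chromatic number that arise from \eqref{vec} and \eqref{mat}:
\[
\Psi_t(G)=\min\{k:\ \theta_{k,t}(G)=n\},\qquad \psi_t(G)=\Big(\max_{\ell\in\F_{1,t}}\ \min_{i\in V}\ell(x_i)\Big)^{-1}.
\]
The values $\ell(x_i)$ can be lowered at will by erasing vertices at random. Hence $\lceil\psi_t(G)\rceil$ is the least $k$ with $\mu_{k,t}(G)=n$. Without \eqref{loc}, these are the hierarchies $\Psi_{{\rm las}^{(t)}}$ and $\psi^{(t)}$ of \cite{GL}. They converge to the chromatic number and the fractional chromatic number, respectively.

Lemma~\ref{lem:tensor} makes the values $L(u_i)$ exponentially small, whereas $\Psi_t$ requires them to be zero. We remove this error with a few new colors. As in \cite{KM}, a small error is absorbed by a lower bound on a moment matrix. Under the constraints $u_i=0$ this matrix has a large kernel, and harmonic functions provide a subspace on which the bound can be proved.

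\subsection{Adding new colors}

Let $A=\{k+1,\dots,k+2t\}$ be a set of new colors. Call $\omega\in\Omega_{k+2t}$ \emph{regular on} $S$ if it colors every vertex of $S$ and uses no new color twice on $S$. Let $\mathcal N\subseteq\PP_t^{k+2t}$ be the span of all functions that depend on some set $S$, $|S|\le t$, and vanish at every $\omega$ that is regular on $S$.

We view a function $h$ on $\Inj(S,A)$ as the function on $\Omega_{k+2t}$ that equals $h(\omega|_S)$ if $\omega|_S\in\Inj(S,A)$, and zero otherwise. A \emph{normal form} is an expression
\begin{equation}\label{nf}
f=\sum_{S,c}h_{S,c}\,x^c,\qquad c\in\Omega_k,\quad S\cap\supp c=\emptyset,\quad|S|+|c|\le t,
\end{equation}
in which each $h_{S,c}$ is harmonic on $\Inj(S,A)$. For such an expression we put $|f|_1=\sum_{S,c}\sum_{\xi}|h_{S,c}(\xi)|$.

\begin{lemma}\label{lem:nf}
Every element of $\PP_t^{k+2t}$ is congruent modulo $\mathcal N$ to a normal form.
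\end{lemma}
\begin{proof}
Write a basis function as $x^bx^c$, where $b$ uses only new colors, $c\in\Omega_k$, and the supports are disjoint. Put $D=\supp b$. If $b$ repeats a color, then $x^bx^c\in\mathcal N$. Otherwise, use Lemma~\ref{lem:dec}(i) to write the indicator of $b|_D$ on $\Inj(D,A)$ as $\sum_{S\subseteq D}h_S$. At every $\omega$ that is regular on $D\cup\supp c$ we have
\[
x^bx^c=\sum_{S\subseteq D}h_S\,x^c\prod_{i\in D\setminus S}\Big(1-\sum_{r\in[k]}x_{ir}\Big).
\]
Indeed, both sides vanish if a vertex of $D$ has an old color, and otherwise $\omega|_D\in\Inj(D,A)$. Expanding the right-hand side gives a normal form.
\end{proof}

Let $N$ be the number of sets $R\subseteq V$ with $|R|\le t$, and $M$ the number of $c\in\Omega_{k+2t}$ with $|c|\le t$. For such $R$ and $\varphi\in\Inj(R,A)$, let $\Phi_{R,\varphi}:\Omega_k\to\Omega_{k+2t}$ be the vertexwise map that recolors $R$ according to $\varphi$. Given $L\in\F_{k,t}$, define
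\begin{equation}\label{Lprime}
L'(f)=\E_R\,\E_\varphi\,L(f\circ\Phi_{R,\varphi}).
\end{equation}

\begin{lemma}\label{lem:low}
Suppose that $L(x^c)\ge\eta>0$ for all $c\in\Omega_k$ with $|c|\le t$. Then every normal form \eqref{nf} satisfies
\[
L'(f^2)\ge\frac{\eta^2}{(64t)^tNM^2}\,|f|_1^2.
\]
\end{lemma}
\begin{proof}
For $S\subseteq R$, $|R|\le t$ and $\xi\in\Inj(S,A)$, put
\[
g^R_\xi=\sum_{c:\ R\cap\supp c=\emptyset}h_{S,c}(\xi)\,x^c\in\PP_t^k.
\]
Then $f\circ\Phi_{R,\varphi}=\sum_{S\subseteq R}g^R_{\varphi|_S}$. Modulo null vectors, $\PP^k_t$ is a Euclidean space with inner product $L(gg')$, and each coordinate of $g_\xi^R$ in an orthonormal basis is harmonic in $\xi$. Since $|A|\ge2|R|$, we may apply Lemma~\ref{lem:dec}(ii) to each coordinate. Summing over the coordinates gives
\[
\E_\xi\,L\big((g_\xi^R)^2\big)\le2^t\,\E_\varphi\,L\big((f\circ\Phi_{R,\varphi})^2\big)\le2^tN\,L'(f^2).
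\]
There are at most $(2t)^t$ maps $\xi$ on $S$. So for all $S$, $R$ and $\xi$,
\begin{equation}\label{Q}
L\big((g_\xi^R)^2\big)\le Q^2,\qquad\text{where } Q=\big((4t)^tN\,L'(f^2)\big)^{1/2}.
\end{equation}

Fix $S$ and $\xi$. Let $\mathcal C$ be the set of $c\in\Omega_k$ with $S\cap\supp c=\emptyset$ and $|c|\le t-|S|$. For $b\in\mathcal C$, the sum $\sum_{D\subseteq\supp b}(-1)^{|D|}g_\xi^{S\cup D}$ consists exactly of the terms $h_{S,c}(\xi)x^c$ with $\supp c\supseteq\supp b$. For these $c$, the product $x^bx^c$ equals $x^c$ if $c\ge b$, and zero otherwise. Hence
\[
m_b:=\sum_{c\in\mathcal C,\ c\ge b}h_{S,c}(\xi)L(x^c)=\sum_{D\subseteq\supp b}(-1)^{|D|}L\big(x^bg_\xi^{S\cup D}\big).
\]
By \eqref{Q} and the Cauchy--Schwarz inequality, $|m_b|\le2^tQ$. The intervals of $\mathcal C$ are Boolean lattices, so M\"obius inversion gives
\[
h_{S,c}(\xi)L(x^c)=\sum_{b\in\mathcal C,\ b\ge c}(-1)^{|b|-|c|}m_b.
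\]
Each $b$ lies above at most $2^t$ elements $c$. Therefore $\eta\sum_c|h_{S,c}(\xi)|\le4^tQ\,|\mathcal C|$.

Distinct triples $(S,\xi,b)$ define distinct elements of $\Omega_{k+2t}$ with at most $t$ colored vertices. Summing over $S$ and $\xi$ thus gives $\eta|f|_1\le4^tMQ$. Squaring this inequality proves the lemma.
\end{proof}

\begin{theorem}\label{thm:gap}
If $\theta_{k,t}(G)\ge n-n^{-28t}$, then $\theta_{k+3t,t}(G)=n$.
\end{theorem}
\begin{proof}
The claim is trivial if $k+3t\ge n$. So let $k+3t<n$, which implies $n\ge3t+2\ge5$. Put $\delta=n^{-28t}$. An optimal $L_0\in\F_{k,t}$ has $0\le L_0(u_i)\le\delta$ for all $i$.

We first spend $t$ colors to meet the assumption of Lemma~\ref{lem:low}. For each $c\in\Omega_{k+t}$ with $|c|\le t$, choose an injection of $[k]$ into the colors of $[k+t]$ that $c$ does not use. Consider the vertexwise map $\Omega_k\to\Omega_{k+t}$ that imposes $c$ on $\supp c$ and renames the colors of the other vertices by this injection. The image of $L_0$ under this map takes the value $1$ at $x^c$, and a value at most $\delta$ at each $u_i$. Let $L$ be the average of these images. With fewer than $n$ colors, there are at most $(1+n(n-1))^t\le n^{2t}$ partial colorings $c$ with $|c|\le t$. From here on we write $k$ in place of $k+t$. Then $k+2t<n$, $L\in\F_{k,t}$, and
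\[
L(u_i)\le\delta\quad(i\in V),\qquad L(x^c)\ge n^{-2t}\quad(|c|\le t).
\]
We have $M\le n^{2t}$ and $(64t)^tN\le(64t(n+1))^t\le(22n^2)^t\le n^{4t}$. By Lemma~\ref{lem:low}, the functional \eqref{Lprime} satisfies
\begin{equation}\label{low}
L'(f^2)\ge n^{-12t}|f|_1^2\qquad\text{for every normal form } f.
\end{equation}

Next, we construct a functional that colors every vertex. Let $g$ be a function on $\Omega_{k+2t}$ that depends on $S$, where $|S|\le2t$. For $\omega\in\Omega_k$, let $\T g(\omega)$ be the average of $g$ over all ways to give distinct new colors to the vertices of $S$ that $\omega$ leaves uncolored. A restriction of a uniform injection is uniform, so $\T g$ does not change when $S$ is enlarged within the size limit. Consequently, the linear map $\T:\PP_{2t}^{k+2t}\to\PP^k_{2t}$ defined by this rule on the basis $\{x^c\}$ obeys the rule for every such $g$. Let $\Phi_R:\Omega_k\to\Omega_k$ erase the colors on $R$, and define
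\[
L^*(g)=\E_R\,L\big((\T g)\circ\Phi_R\big),
\]
with $R$ as in \eqref{Lprime}. Since $\T1=1$ and $\T u_i=0$, we have $L^*(1)=1$ and $L^*(u_i)=0$. The function $\T e_{S,c}$ is non-negative and depends on $S$, so $L^*$ satisfies \eqref{loc}.

It remains to prove that $L^*(f^2)\ge0$ for $f\in\PP_t^{k+2t}$. The colorings over which $\T$ averages are regular on $S$ and on all its subsets. Hence $\T(wg)=0$ for $w\in\mathcal N$ and $g\in\PP_t^{k+2t}$. By Lemma~\ref{lem:nf}, we may therefore assume that $f$ is a normal form.

We compare $L^*$ with $L'$. Let $g$ depend on $S$, $|S|\le2t$. For each $R$, the function
\[
(\T g)\circ\Phi_R-\E_\varphi\,g\circ\Phi_{R,\varphi}
\]
depends on $S$ and is bounded in absolute value by $2\max|g|$. It vanishes at each $\omega$ that colors all of $S$, because both terms then recolor $S\cap R$ by a uniform injection into $A$. Expanding it in the basis $\{e_{S,c}\}$ gives
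\[
|L^*(g)-L'(g)|\le2\max|g|\ \sum_{i\in S}\ \sum_{c:\ \supp c\subseteq S\setminus\{i\}}|L(e_{S,c})|.
\]
To bound the inner sum, split $S$ into sets $S_1\ni i$ and $S_2$ of size at most $t$. Then $e_{S,c}=e_{S_1,c_1}e_{S_2,c_2}$ for the restrictions $c_1,c_2$ of $c$, and
\[
|L(e_{S,c})|\le L(e_{S_1,c_1})^{1/2}L(e_{S_2,c_2})^{1/2}.
\]
There are at most $(k+1)^t$ choices for each of $c_1$ and $c_2$. The values $L(e_{S_1,c_1})$ with $c_1(i)=0$ sum to $L(u_i)\le\delta$, and the values $L(e_{S_2,c_2})$ sum to $1$. So the inner sum is at most $(k+1)^t\sqrt\delta$. As $4t\le n^t$ and $k+1\le n$, we obtain
\[
|L^*(g)-L'(g)|\le4t(k+1)^t\sqrt\delta\,\max|g|\le n^{-12t}\max|g|.
\]
Applying this to each product of two terms of \eqref{nf} gives $|L^*(f^2)-L'(f^2)|\le n^{-12t}|f|_1^2$. Together with \eqref{low}, this shows $L^*(f^2)\ge0$. Hence $L^*\in\F_{k+2t,t}$, and its objective value is $n$.
\end{proof}

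\subsection{Comparison of the two bounds}

Lov\'asz~\cite{Lov} proved that the chromatic number is at most $1+\ln\alpha_1(G)$ times the fractional chromatic number. The following theorem is a counterpart of this inequality at each level of the hierarchy.

\begin{theorem}\label{thm:chi}
For every graph $G$ on $n\ge2$ vertices and every $t\ge1$,
\[
\psi_t(G)\le\Psi_t(G)\le35\,t\,\psi_t(G)\ln n.
\]
\end{theorem}
\begin{proof}
If $\theta_{k,t}(G)=n$, then $\mu_{k,t}(G)=n$ by Theorem~\ref{thm:ratio}, and so $\psi_t(G)\le k$.

For the upper bound, write $\psi=\psi_t(G)\ge1$, and take $\ell\in\F_{1,t}$ with $\ell(x_i)\ge1/\psi$ for all $i$. Let $k=\lceil29\,t\psi\ln n\rceil$. By Lemma~\ref{lem:tensor},
\[
n-\theta_{k,t}(G)\le ne^{-k/\psi}\le n^{1-29t}\le n^{-28t}.
\]
Theorem~\ref{thm:gap} gives $\Psi_t(G)\le k+3t\le29\,t\psi\ln n+4t$. The claim follows since $4\le6\ln2$.
\end{proof}

\begin{remark}
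By Remark~\ref{rem:las}, the same inequalities hold for the hierarchies of \cite{GL}. In the terminology of \cite{KM}, suppose that $G$ has an independent set pseudo-expectation of degree $2t$ with all vertex values at least $1/k_0$. Then $G$ has a pseudo-expectation of degree $2t$ for the strong color constraints with at most $35\,t\,k_0\ln n$ colors.
\end{remark}

\section{Conclusion}\label{sec:concl}

The symmetry reduction of \cite{KSV} is the first member of the family \eqref{red} of strictly feasible programs, which converges to $\alpha_k(G)$. At each level, the size of the program is bounded independently of the number of colors. Each SDP constraint is needed to describe the feasible set. Nevertheless, the single constraint in \eqref{mat} determines the bound on $\alpha_k(G)$ within a factor $e/(e-1)$, and the bound on the chromatic number within a factor $O(t\log n)$.

Several questions remain. The constant in Theorem~\ref{thm:ratio} is optimal over all levels, but we have not determined the best constant for a fixed level. We do not know whether the factor $t$ in Theorem~\ref{thm:chi} is necessary, or whether the factor $\ln n$ is necessary for fixed $t$. Finally, we have not evaluated the second level of \eqref{red} numerically.

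\end{document}
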